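# Short Proofs for the Pooling of Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Gneiting and Ranjan (2011) asserts that linear pooling increases dispersion. We derive it from a single variance identity, which also settles the case of equality. The strict inequalities in the theorem are false as printed: two distinct ideal forecasts can share a probability integral transform, and then all their linear pools are probabilistically calibrated. Under the stated hypotheses a shared transform is the only obstruction, so our proof covers every instance in which the assertion is true. We also give short proofs, with unchanged hypotheses, of the companion results on binary calibration, incoherence and the beta-transformed linear pool.

## 1 Introduction

A decision maker who receives several predictive distributions for the same quantity will often take a weighted average of them, known as the linear pool (Stone 1961). Averaging can destroy calibration. Hora (2004) studied this effect for two density forecasts by Fourier methods. Dawid, DeGroot and Mortera (1995) and Ranjan and Gneiting (2010) treated probability forecasts of a binary event.

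Gneiting and Ranjan (2011), henceforth GR, brought these findings together by measuring dispersion through the variance of the probability integral transform (PIT). Their Theorem 3.1, which they single out as a key result, says that a linear pool is at least as dispersed as its least dispersed component, and strictly more so when the components are regular and distinct. Later work includes analogues for point forecasts (Satopää and Ungar 2015; Satopää 2017) and for kernel scores (Krüger 2026). Throughout, we follow the statements and numbering of the arXiv version of GR; the journal version is Gneiting and Ranjan (2013).

Our aim is a simpler proof of this theorem. The original argument expands a variance into covariances, bounds each by the Cauchy–Schwarz inequality, obtains affine relations from the case of equality, and determines their slopes and intercepts. We replace these steps with one identity. The identity is classical. In its form for squared errors it is the ambiguity decomposition of Krogh and Vedelsby (1995), and Krüger (2026, Section 5) reviews its earlier history and extends it.

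The printed statement cannot be proved in full, because its parts (b) and (c) are false. The last step in GR infers that forecasts with equal PITs are equal, and an example with two coin tosses refutes both this inference and the conclusion. We are not aware of an earlier correction. We prove part (a) with a sharper bound, and parts (b) and (c) under a condition that is necessary as well as sufficient.

Section 2 fixes the setting and proves the equivalence of probabilistic and conditional calibration for binary outcomes by computing moments. Section 3 contains the main theorem, the counterexample, and common situations in which the printed statement is valid. It also treats coherence and the beta-transformed linear pool. Section 4 closes with a discussion. None of the proofs uses a result of GR.

## 2 Prediction spaces and calibration

### 2.1 Prediction spaces

The definitions in this section are those of GR. A *prediction space* is a probability space $(\Omega,\mathcal A,\mathbb Q)$ that carries

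- sub-$\sigma$-algebras $\mathcal A_1,\dots,\mathcal A_k$, the information sets;
- forecasts $F_1,\dots,F_k$, where $F_i$ is an $\mathcal A_i$-measurable random cumulative distribution function (CDF);
- a real-valued outcome $Y$;
- a standard uniform variable $V$, independent of $\sigma(\mathcal A_1,\dots,\mathcal A_k,Y)$.

We write $\mathcal L$ for a law or a conditional law. The forecast $F_i$ is *ideal* relative to $\mathcal A_i$ if $F_i=\mathcal L(Y\mid\mathcal A_i)$ almost surely.

### 2.2 Calibration and dispersion

The PIT of a forecast $F$ is
$$
Z_F=(1-V)\,F(Y-)+V\,F(Y). \tag{1}
$$

**Definition 2.1.** Let $F$ and $G$ be forecasts.

(a) $F$ is *probabilistically calibrated* if $Z_F$ is standard uniform. It is *regular* if the support of $\mathcal L(Z_F)$ is all of $[0,1]$.

(b) $F$ is *neutrally dispersed* if $\operatorname{var}(Z_F)=\frac1{12}$, and *overdispersed* if $\operatorname{var}(Z_F)<\frac1{12}$.

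(c) $F$ is *at least as dispersed* as $G$ if $\operatorname{var}(Z_F)\le\operatorname{var}(Z_G)$, and *more dispersed* if the inequality is strict.

In the *binary case*, $Y\in\{0,1\}$ and a forecast puts a random mass $p$ on $0$ and mass $1-p$ on $1$.

The next result is Theorem 2.12 of GR; see Resin, Yang and Gneiting (2026) for its place among current notions of calibration. The original proof takes differences of conditional densities, passes to a signed measure on compact subintervals, and treats $p=0$ and $p=1$ separately. Strähl and Ziegel (2017) adapt that argument to cross-calibration. We need only that a finite measure on $[0,1]$ is determined by its moments, which follows from the Weierstrass approximation theorem.

**Theorem 2.2.** *In the binary case, the following are equivalent:*

(i) *$F$ is probabilistically calibrated;*

(ii) *$\mathbb Q(Y=0\mid p)=p$ almost surely;*

(iii) *$F$ is ideal relative to $\sigma(p)$.*

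*Proof.* Statement (iii) rephrases (ii). By (1), $Z_F=Vp$ if $Y=0$, and $Z_F=p+V(1-p)$ if $Y=1$. Integration over $V$ gives, for $n\ge0$ and with $0^0=1$,
$$
(n+1)\,\mathbb E[Z_F^n\mid p,Y]=
\begin{cases}
p^n, & Y=0,\\
1+p+\dots+p^n, & Y=1.
\end{cases}
$$
The numbers $m_n=(n+1)\,\mathbb E[Z_F^n]$ therefore satisfy $m_0=1$ and
$$
m_{n+1}-m_n=\mathbb E\big[(p-\mathbb I(Y=0))\,p^n\big]. \tag{2}
$$
The left side vanishes for all $n$ exactly when $Z_F$ has the moments of the uniform law, which is (i). The right side vanishes for all $n$ exactly when the measures $A\mapsto\mathbb E[p\,\mathbb I(p\in A)]$ and $A\mapsto\mathbb Q(Y=0,\,p\in A)$ agree, which is (ii). $\square$

## 3 Linear and nonlinear pools

Let $k\ge2$, and let $w_1,\dots,w_k$ be strictly positive weights with sum $1$. The linear pool is $F=\sum_i w_iF_i$. We write $Z$ for its PIT and $Z_i$ for the PIT of $F_i$.

### 3.1 Linear pool

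We now come to the main theorem. Consider the condition
$$
\mathbb Q(Z_i\ne Z_j)>0\quad\text{for some } i,j. \tag{3}
$$

**Theorem 3.1.** *In any prediction space the following hold.*

(a) *$F$ is at least as dispersed as its least dispersed component. In fact,*
$$
\operatorname{var}(Z)\le\sum_i w_i\operatorname{var}(Z_i)\le\max_i\operatorname{var}(Z_i).
$$

(b) *For regular components, $F$ is more dispersed than its least dispersed component if and only if (3) holds.*

(c) *For regular and neutrally dispersed components, $F$ is overdispersed if and only if (3) holds.*

*Proof.* By (1), $Z=\sum_i w_iZ_i$. Take variances in $Z_i=Z+(Z_i-Z)$ and average with the weights $w_i$. The cross terms cancel because $\sum_i w_i(Z_i-Z)=0$, leaving
$$
\sum_i w_i\operatorname{var}(Z_i)=\operatorname{var}(Z)+\sum_i w_i\operatorname{var}(Z_i-Z). \tag{4}
$$
This gives (a). If $\operatorname{var}(Z)=\max_i\operatorname{var}(Z_i)$, the last sum in (4) vanishes, so the $Z_i$ differ by constants almost surely. A nonzero shift does not preserve the support $[0,1]$, so for regular components (3) fails. Conversely, if (3) fails, then $Z=Z_i$ almost surely for every $i$, and the variances agree. This proves (b), and (c) is the case in which the maximum is $\frac1{12}$. $\square$

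GR assert the strict conclusions in (b) and (c) with (3) replaced by
$$
\mathbb Q(F_i\ne F_j)>0\quad\text{for all } i\ne j. \tag{5}
$$
This does not suffice, even when the components are ideal. The following construction uses the device in Bernstein's familiar example of pairwise independence: each of two fair coins is independent of whether they agree.

**Example 3.2.** Let $S_1,S_2$ be independent and uniform on $\{1,2\}$, let $\mathcal A_i=\sigma(S_i)$, and put
$$
Y=\begin{cases}S_1, & S_1=S_2,\\ 0, & S_1\ne S_2.\end{cases}
$$
The ideal forecast $F_i=\mathcal L(Y\mid S_i)$ puts mass $\frac12$ on each of $0$ and $S_i$. Thus $F_1\ne F_2$ with probability $\frac12$, and (5) holds. However,
$$
Z_1=Z_2=\tfrac12\big(\mathbb I(Y>0)+V\big),
$$
and this variable is standard uniform. Both components are regular and neutrally dispersed. Every linear pool has the same uniform PIT, so it is neither more dispersed than the components nor overdispersed.

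The same happens for density forecasts. Let $N$ be an independent standard normal variable with CDF $\Phi$. Redefine $Y=S_1|N|$ if $S_1=S_2$, and $Y=-|N|$ otherwise. The ideal forecasts are now
$$
F_i(y)=\begin{cases}\Phi(y), & y\le0,\\ \Phi(y/S_i), & y>0.\end{cases}
$$
They have strictly positive densities on $\mathbb R$ and differ with probability $\frac12$. Yet $Z_1=Z_2=\Phi(\pm|N|)$, with the plus sign exactly when $S_1=S_2$. The sign is fair and independent of $N$, so the common PIT is again uniform.

In the example, the forecasts disagree only about a region in which the outcome, given both forecasts, cannot fall. The next result lists common situations that exclude this.

**Proposition 3.3.** *Suppose that $Z_1=Z_2$ almost surely. Then $F_1=F_2$ almost surely in each of the following cases:*

(i) *the outcome and the forecasts are binary;*

(ii) *$F_1$ and $F_2$ are concentrated on a closed interval $I\subseteq\mathbb R$, and $\mathcal L(Y\mid F_1,F_2)$ has support $I$ almost surely;*

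(iii) *$\mathcal L(Z_1\mid F_1,F_2)$ has support $[0,1]$ almost surely, as is the case for non-random regular forecasts.*

*Proof.* Put $D=F_1-F_2$. By (1), $(1-V)D(Y-)+VD(Y)=0$ almost surely. A nonzero affine function has at most one root, and $V$ is uniform and independent of the coefficients. Hence $D(Y-)=D(Y)=0$ almost surely.

In case (i), the difference $p_1-p_2$ equals $D(Y)$ if $Y=0$ and $D(Y-)$ if $Y=1$, so it vanishes.

In case (ii), conditioning on the forecasts shows that the zeros of $D$ are almost surely dense in $I$. Also, $D$ vanishes outside $I$ and at the right endpoint of $I$, if there is one. Right-continuity gives $D=0$.

In case (iii), fix a rational $x$. If $Y\le x$, the common PIT is at most $\min\{F_1(x),F_2(x)\}$. If $Y>x$, it is at least $\max\{F_1(x),F_2(x)\}$. So it almost surely avoids the open interval between $F_1(x)$ and $F_2(x)$. This interval is determined by the forecasts, and by the support assumption it must be empty almost surely. Right-continuity again gives $D=0$. $\square$

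In each of these cases (5) implies (3), so Theorem 3.1 of GR holds as printed. Case (ii) includes their simulation example.

### 3.2 Coherence

A combination formula is *coherent* if, in some prediction space with ideal components satisfying (5), it returns $\mathcal L(Y\mid F_1,\dots,F_k)$ almost surely. Theorem 3.2 of GR states that the linear pool is not coherent.

Their proof goes through the printed part (c), which fails for ideal components by Example 3.2. The result is nevertheless true, and it needs no PIT. We argue at each threshold with second moments. For a single event or a point forecast, the underlying fact is known from Dawid et al. (1995), Ranjan and Gneiting (2010), Satopää and Ungar (2015, Theorem 2.2) and Satopää (2017, Theorem 3.2).

**Theorem 3.4.** *If the components are ideal and $F=\mathcal L(Y\mid F_1,\dots,F_k)$ almost surely, then $F_1=\dots=F_k$ almost surely. Hence no linear pool with strictly positive weights is coherent.*

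*Proof.* Fix a rational $y$, and put $X_i=F_i(y)$ and $X=F(y)$. Since $X_i$ is measurable with respect to both $\mathcal A_i$ and $\sigma(F_1,\dots,F_k)$,
$$
\mathbb E[X_i^2]=\mathbb E[X_i\,\mathbb I(Y\le y)]=\mathbb E[X_iX].
$$
Therefore
$$
\sum_i w_i\,\mathbb E[(X-X_i)^2]=\sum_i w_i\,\mathbb E[X(X-X_i)]=0.
$$
Thus, almost surely, $F_i=F$ at every rational point, and hence everywhere. $\square$

### 3.3 Beta-transformed linear pool

Let $B_{\alpha,\beta}$ be the CDF of the beta law with parameters $\alpha,\beta>0$. The *beta-transformed linear pool* of Ranjan and Gneiting (2010) and GR is $B_{\alpha,\beta}\circ F$.

The next result is Proposition 3.8 of GR. Their proof constructs an implicit curve of parameters through a distinction of three cases. We keep their idea of combining a median with the intermediate value theorem, but an explicit ray of parameters suffices.

**Proposition 3.5.** *Let $F_0,F_1,\dots,F_k$ be non-random continuous CDFs with $\operatorname{supp}F_0=\bigcup_{i=1}^k\operatorname{supp}F_i$, and let $Y$ have law $F_0$. As $\alpha$ and $\beta$ vary, the variance of $B_{\alpha,\beta}(F(Y))$ takes every value in $(0,\frac14)$.*

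*Proof.* Every nonempty level set of $F$ is an interval whose interior misses $\operatorname{supp}F=\operatorname{supp}F_0$. As $F_0$ is continuous, $W=F(Y)$ has no atoms. Choose $m\in(0,1)$ with $\mathbb Q(W>m)=\frac12$, and put $T_t=B_{tm,\,t(1-m)}(W)$ for $t>0$.

A beta variable $X$ with these parameters satisfies
$$
\mathbb E[X]=m,\qquad \operatorname{var}(X)=\frac{m(1-m)}{t+1},\qquad \mathbb E[X(1-X)]=\frac{t\,m(1-m)}{t+1}.
$$
So its law tends to the point mass at $m$ as $t\to\infty$, and to the law on $\{0,1\}$ with mean $m$ as $t\to0$. Accordingly, $T_t$ tends almost surely to $\mathbb I(W>m)$ and to $1-m$, respectively. By bounded convergence, $\operatorname{var}(T_t)$ is continuous in $t$ and has the limits $\frac14$ and $0$. $\square$

In particular, suppose that $F_0,\dots,F_k$ are continuous, concentrated on a common interval and strictly increasing there. With equal weights and suitable $\alpha,\beta$, the beta-transformed pool is symmetric in its components and neutrally dispersed. This is the exchangeable flexible dispersivity asserted in Theorem 3.9 of GR.

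## 4 Discussion

The effect of linear pooling on dispersion is described exactly by (4). For neutrally dispersed components it reads
$$
\frac1{12}-\operatorname{var}(Z)=\sum_i w_i\operatorname{var}(Z_i-Z),
$$
so the amount of overdispersion is a measure of how much the forecasts disagree at the realized outcome. Disagreement elsewhere contributes nothing, which is why (3) is the right hypothesis and (5) is not.

The original proof of the main theorem was already short, and the saving in length is modest. The present proof dispenses with the Cauchy–Schwarz inequality and its equality case, yields a sharper bound, and identifies precisely when the strict conclusions hold. The savings are larger in Theorem 2.2 and Proposition 3.5.

The practical message of GR is unaffected. By Proposition 3.3, a linear pool of distinct calibrated forecasts is overdispersed for binary events, and also whenever the outcome retains its full range given the forecasts. Example 3.2 shows that, outside such settings, a pool of distinct ideal forecasts can have an exactly uniform PIT. By Theorem 3.4, it still differs from the conditional law of the outcome given its components.

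## References

Dawid, A. P., DeGroot, M. H. and Mortera, J. (1995). Coherent combination of experts' opinions (with discussion). *Test*, **4**, 263–313.

Gneiting, T. and Ranjan, R. (2011). Combining predictive distributions. Preprint, arXiv:1106.1638.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics*, **7**, 1747–1782.

Hora, S. C. (2004). Probability judgments for continuous quantities: Linear combinations and calibration. *Management Science*, **50**, 597–604.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems*, **7**, 231–238.

Krüger, F. (2026). A kernel score perspective on forecast disagreement and the linear pool. Preprint, arXiv:2412.09430, version of June 2026.

Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society Ser. B*, **72**, 71–91.

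Resin, J., Yang, L. and Gneiting, T. (2026). Hierarchies of calibration: Classification meets regression. Preprint, arXiv:2606.03245.

Satopää, V. A. (2017). Combining information from multiple forecasters: Inefficiency of central tendency. Preprint, arXiv:1706.06006.

Satopää, V. A. and Ungar, L. H. (2015). Combining and extremizing real-valued forecasts. Preprint, arXiv:1506.06405.

Stone, M. (1961). The opinion pool. *Annals of Mathematical Statistics*, **32**, 1339–1342.

Strähl, C. and Ziegel, J. F. (2017). Cross-calibration of probabilistic forecasts. *Electronic Journal of Statistics*, **11**, 608–639; arXiv:1505.05314.
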